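# On the Complexity of a Class of Stochastic Programs with Endogenous Uncertainty: Capacity, Scenarios and Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage stochastic programs in which the decision changes the distributions of $n$ independent, finitely valued random parameters by bounded odds ratios. The second-stage cost is an arbitrary function of these parameters with values in $[0,1]$. We show that the difficulty of such a program is governed by the Shannon capacity $K$ of the channel from decisions to scenarios. For binary investments with nonnegative costs and a fixed number of budget constraints, we obtain (i) a randomized algorithm which, for fixed $\varepsilon,\delta>0$, finds a feasible decision within $\varepsilon$ of the global optimum from $O(ne^{(1+\delta)K})$ scenarios, in time $2^{O(K^2)}$ times a polynomial; (ii) a proof that every algorithm which only evaluates the second stage needs $e^{K-O(\sqrt K)}$ scenarios in the worst case; and (iii) a proof that the exponent $K^2$ is optimal under the randomized Gap Exponential Time Hypothesis.

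**Keywords.** Stochastic programming; Endogenous uncertainty; Importance sampling; Channel capacity; Approximation schemes.

## 1 INTRODUCTION

### 1.1 Decisions that change probabilities

Stochastic programs are usually made tractable by sampling. If the distribution is fixed and costs lie in $[0,1]$, then $O(n/\varepsilon^2)$ scenarios evaluate each of $2^n$ decisions to within $\varepsilon$. Many decisions, however, are taken in order to change the distribution: a bridge is reinforced so that it is less likely to collapse. A sample that represents one decision may then say little about another, and the objective becomes a polynomial of high degree.

Two questions arise. How many second-stage problems must be solved? How long does it take to find a decision that is provably close to the global optimum?

### 1.2 Motivation and related bibliography

The motivating example is the reinforcement of a road network before a disaster, studied by Peeta et al. (2010) [22] and Schichl and Sellmann (2015) [24]. Flach and Poggi de Aragão (2010) [14] isolated the class in which the two stages are coupled only through the probabilities. They solve each second-stage problem once, reweight the scenarios by importance sampling and optimize by mixed-integer programming. They leave open the adequate number of scenarios and the choice of sampling distribution.

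Barrera et al. (2016) [4] design sampling distributions that serve many decisions in chance-constrained problems. Bazotte et al. (2024) [5] transform endogenous uncertainty into exogenous uncertainty, at the price of second-stage problems that depend on the decision.

Chatterjee and Diaconis (2018) [8] showed that, under a concentration condition, importance sampling for one target needs about $e^D$ samples, where $D$ is a relative entropy. Han and Verdú (1993) [17] related capacity to the asymptotic approximation of channel outputs. Eldowa et al. (2024) [12] bound the regret of choosing among distributions by a chi-squared capacity, with an algorithm that keeps one weight per decision.

The closest algorithms are those for dense constraint satisfaction by Arora et al. (1999) [3], Yaroslavtsev (2014) [25] and Manurangsi and Raghavendra (2017) [20]. We follow the pattern of [3]: guess some linear statistics, solve a linear program, and round. Those works treat averages of constraints of bounded arity, whereas our objective may have degree $n$ and highly influential variables. We know of no earlier approximation scheme for the class of [14] with an arbitrary second stage.

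### 1.3 Objective and contributions

We answer both questions in terms of one parameter, the capacity $K$. Throughout, the random parameters are independent, odds ratios are bounded, and errors are additive for a second-stage cost in $[0,1]$. The contributions are:

1) **An approximation scheme** for binary investments under a fixed number of budget constraints. At fixed accuracy, its running time is $2^{O(K^2)}$ times a polynomial. It never violates a budget. This is the main result.

2) **The exponent of the number of scenarios.** For every finite feasible set $X$ and fixed accuracy, $e^{K\pm O(\sqrt K)}$ evaluations are necessary and sufficient, up to a factor $O(\ln(2|X|))$. The error term in the exponent does not depend on $n$.

3) **A matching lower bound on running time**, under randomized Gap-ETH, which holds for an explicit relief network.

### 1.4 Outline

Chapter 2 states the problem and the results. Chapter 3 treats scenario generation. Chapter 4 replaces the objective by linear constraints, and Chapter 5 finds binary solutions to them. Chapter 6 proves the lower bound on time, and Chapter 7 concludes.

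## 2 PROBLEM STATEMENT

### 2.1 Mathematical formulation

We study the problem

$$\min_{x\in X}\; c(x)+F(x),\qquad F(x)=\mathbb E_{\xi\sim P_x}\,g(\xi), \tag{2.1}$$

where:

- $X$ is a finite set of decisions, and $c$ is the first-stage cost;
- $\Omega=\Omega_1\times\dots\times\Omega_n$ is a finite set of scenarios;
- $P_x=P_{x,1}\otimes\dots\otimes P_{x,n}$ is a known, strictly positive distribution on $\Omega$;
- $g:\Omega\to[0,1]$ is the optimal value of the second-stage problem.

An *evaluation* computes $g(\xi)$ for one scenario. A decision is *$\varepsilon$-optimal* if its objective value exceeds the minimum by at most $\varepsilon$. We assume that, for an integer $B\ge2$,

$$P_{x,i}(o)\,P_{x',i}(o')\le B\,P_{x,i}(o')\,P_{x',i}(o)\qquad\forall i,\ \forall x,x',\ \forall o,o'\in\Omega_i. \tag{2.2}$$

Summing over $o'$ gives $P_{x,i}\le BP_{x',i}$. We write $\omega=\ln B$ and $\kappa=2+\omega$.

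An **investment problem** is the case

$$X=\{x\in\{0,1\}^n:Ax\le b\},\qquad c(x)=c^Tx,\qquad P_{x,i}=W_i^{x_i}. \tag{2.3}$$

Here $A$ has $m$ rows, $A,b,c$ are nonnegative, and each pair $W_i^0,W_i^1$ satisfies (2.2). The data are rational, and values of $g$ have polynomial encoding length. In the network problem, $\xi_i$ is the state of link $i$, and $W_i^0,W_i^1$ are its distributions without and with reinforcement.

### 2.2 Capacity of an instance

Let $D(\cdot\|\cdot)$ denote relative entropy. For a distribution $\pi$ on $X$, let $Q_\pi=\sum_x\pi(x)P_x$. The capacity is

$$K=\min_Q\max_{x\in X}D(P_x\|Q)=\max_\pi\sum_x\pi(x)D(P_x\|Q_\pi). \tag{2.4}$$

The equality is classical, and a maximizer $\pi^*$ satisfies $D(P_x\|Q_{\pi^*})=K$ on its support [15, Theorem 4.5.1].

**Example.** Suppose that reinforcement raises the survival probability of link $i$ from $q_i^C$ to $q_i^I$. Taking $Q=P_0$ and bounding relative entropy by the chi-squared divergence gives

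$$K\le 2B\max_{x\in X}\sum_i(q_i^I-q_i^C)x_i .$$

Thus $K$ is at most a constant times the expected number of failures that the budget can avert, however large the network is.

### 2.3 Main results

**Theorem 1.** *Fix $B$, $m$ and $\delta>0$. There is a randomized algorithm which, given an investment problem and $0<\varepsilon\le1/2$, returns a feasible decision that is $\varepsilon$-optimal with probability at least $2/3$. It makes at most*

$$n\,e^{(1+\delta)K}\,\varepsilon^{-O(1)}$$

*evaluations, at scenarios chosen independently of $g$. Its remaining running time is*

$$\exp\!\Big(O\big((K+1)(K+\ln(1/\varepsilon))/\varepsilon^2\big)\Big)\cdot\mathrm{poly}(\text{input size}).$$

*The implied constants depend only on $B,m,\delta$.*

**Theorem 2.** *Consider any family $(P_x)_{x\in X}$ as in (2.1)–(2.2).*

*(a) Let $0<\varepsilon\le1$ and $\Lambda=\exp\big((\sqrt K+\sqrt{12\kappa\ln(4/\varepsilon)})^2\big)$. There is a distribution $Q$, independent of $c$ and $g$, such that $\lceil35\Lambda\varepsilon^{-2}\ln(6|X|)\rceil$ scenarios drawn from $Q$ yield an $\varepsilon$-optimal decision with probability at least $2/3$.*

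*(b) Suppose that an algorithm, possibly adaptive and randomized, accesses $g$ only by evaluations. Suppose that for $c=0$ and every $g:\Omega\to\{0,1\}$ it returns a $\frac12$-optimal decision with probability at least $2/3$. Then it makes at least $\frac16e^{K-\sqrt{6\kappa K}}-1$ evaluations in the worst case.*

Randomized Gap-ETH [10, 20] is the hypothesis that, for some constant $\alpha_0>0$, randomized algorithms need time $2^{\Omega(n)}$ to distinguish satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates at least a fraction $\alpha_0$ of the clauses.

**Theorem 3.** *Under randomized Gap-ETH, there is $\varepsilon_0>0$ such that no randomized algorithm finds $\varepsilon_0$-optimal decisions for investment problems in time $2^{o(K^2)}\mathrm{poly}(\text{input size})$. This holds even if $B=3$, $m=0$ and $g$ is the largest unmet demand in an explicitly given directed network.*

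The inequalities of Bernstein, Efron–Stein, Han and Harris are used as stated in [6].

## 3 SCENARIO GENERATION

### 3.1 Concentration of the likelihood ratio

Capacity bounds the mean of $\ln(P_x/Q)$, but sampling requires a bound on its tails, and $Q$ need not be a product. Bounds of order $\sqrt n$ on such fluctuations are used by Polyanskiy and Verdú (2014) [23]. We need bounds of order $\sqrt K$.

**Proposition 1.** *Let $p,q$ be positive distributions on a finite set, and suppose that $u=\ln(p/q)$ satisfies $\max u-\min u\le\omega$. For $0<\lambda\le1/\kappa$, let $p_\lambda$ be the distribution proportional to $pe^{\lambda u}$. Then*

$$\mathrm{Var}_p(u)\le\kappa\,\mathbb E_pu,\qquad D(p_\lambda\|p)\le\tfrac32\kappa\lambda^2\,\mathbb E_{p_\lambda}u. \tag{3.1}$$

**Proof.** Let $\psi(t)=\ln\mathbb E_pe^{tu}$. Its second and third derivatives are central moments of $u$ under a tilted distribution. Hence $|\psi'''|\le\omega\psi''$, and $\psi''(t)$ is within a factor $e^{\omega|t|}$ of $\psi''(0)$. Since $\psi(0)=\psi(-1)=0$, Taylor's formula gives

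$$\psi'(0)=\int_0^1(1-t)\psi''(-t)\,dt\ge\psi''(0)\,\frac{\omega-1+e^{-\omega}}{\omega^2}\ge\frac{\psi''(0)}{2+\omega}.$$

The last step follows from $\tanh(\omega/2)\le\omega/2$. This proves the first claim. For the second,

$$D(p_\lambda\|p)=\int_0^\lambda t\,\psi''(t)\,dt\le\tfrac e2\lambda^2\psi''(0)\le\tfrac32\kappa\lambda^2\psi'(0)\le\tfrac32\kappa\lambda^2\psi'(\lambda).$$

■

Given a positive distribution $Q$, define

$$\iota_x(\xi)=\ln\frac{P_x(\xi)}{Q(\xi)},\qquad u_i(x,\xi)=\ln\frac{P_{x,i}(\xi_i)}{Q(\xi_i\mid\xi_{-i})},$$

where $\xi_{-i}$ omits coordinate $i$. The difference $\iota_x-u_i$ does not depend on $\xi_i$. We use two further observations.

First, let $(x,\xi)$ be any random pair in which $\xi$ has marginal $Q$. The conditional entropies of $\xi_i$ given $\xi_{-i}$ sum to at most the entropy of $\xi$. Therefore

$$\sum_i\mathbb E\,u_i\le\mathbb E\,\iota_x. \tag{3.2}$$

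Second, suppose that for some $\pi$ and $\lambda\ge0$,

$$Q^{1+\lambda}\ \text{ is proportional to }\ \sum_{x'}\pi(x')P_{x'}^{1+\lambda}. \tag{3.3}$$

By (2.2), changing $\xi_i$ changes each ratio $P_{x'}/P_x$, and hence $Q/P_x$, by a factor of at most $B$. Proposition 1 therefore applies to $p=P_{x,i}$ and $q=Q(\cdot\mid\xi_{-i})$.

**Proposition 2.** *Let $K_\lambda=\min_Q\max_x\lambda^{-1}\ln\mathbb E_{P_x}(P_x/Q)^\lambda$. If $0<\lambda\le1/(12\kappa)$, then $K_\lambda\le(1+12\kappa\lambda)K$.*

**Proof.** The convex function $Q\mapsto\max_x\sum_\xi P_x^{1+\lambda}Q^{-\lambda}$ tends to infinity at the boundary of the simplex, so it has a positive minimizer $Q$. The optimality conditions give a distribution $\pi$, supported on the maximizing decisions, for which (3.3) holds.

For these decisions, $R_x=P_x\exp(\lambda\iota_x-\lambda K_\lambda)$ is a distribution. By (3.3), $\sum_x\pi(x)R_x=Q$. Draw $x\sim\pi$ and $\xi\sim R_x$, and set

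$$G=\mathbb E\,\iota_x,\qquad\Gamma=\mathbb E\,D(R_x\|P_x)=\lambda(G-K_\lambda).$$

Since $\Gamma\ge0$, we have $G\ge K_\lambda$. The conditional distribution $R_x(\cdot\mid\xi_{-i})$ is the distribution $p_\lambda$ of Proposition 1. Han's inequality for relative entropy, followed by (3.1) and (3.2), gives

$$\Gamma\le\sum_i\mathbb E\,D\big(R_x(\cdot\mid\xi_{-i})\,\|\,P_{x,i}\big)\le\tfrac32\kappa\lambda^2\sum_i\mathbb E\,u_i\le\tfrac32\kappa\lambda^2G.$$

Let $Q'$ attain $K_{\lambda/2}$. Changing measure to $R_x$ and applying Jensen's inequality,

$$\tfrac\lambda2K_{\lambda/2}\ge\ln\mathbb E_{P_x}(P_x/Q')^{\lambda/2}\ge\tfrac\lambda2\,\mathbb E_{R_x}\ln(P_x/Q')-D(R_x\|P_x).$$

Averaging over $\pi$ yields

$$K_{\lambda/2}\ge G+D(Q\|Q')-2\Gamma/\lambda\ge(1-3\kappa\lambda)K_\lambda.$$

Now iterate this inequality. Taking $Q=Q_{\pi^*}$ in the definition shows that $\limsup_{t\downarrow0}K_t\le K$. Hence

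$$K\ge K_\lambda\prod_{j\ge0}(1-3\kappa\lambda2^{-j})\ge(1-6\kappa\lambda)K_\lambda.$$

The claim follows because $6\kappa\lambda\le1/2$. ■

### 3.2 Necessary and sufficient number of scenarios

**Proof of Theorem 2.** (a) Put $\ell=\ln(4/\varepsilon)$ and $\lambda=\min\{1/(12\kappa),\sqrt{\ell/(12\kappa K)}\}$. Let $Q$ attain $K_\lambda$. Proposition 2 gives $K_\lambda+\ell/\lambda\le\ln\Lambda$. By Markov's inequality, $P_x(P_x/Q>\Lambda)\le\varepsilon/4$ for every $x$.

Estimate $F(x)$ by the average of $g(\xi)\min\{P_x(\xi)/Q(\xi),\Lambda\}$ over $N$ independent draws from $Q$. The bias is at most $\varepsilon/4$. Each term lies in $[0,\Lambda]$ and has second moment at most $\Lambda$. By Bernstein's inequality, the average deviates from its mean by more than $\varepsilon/4$ with probability at most $2\exp(-N\varepsilon^2/(35\Lambda))$.

For the stated $N$, all estimates are therefore accurate to $\varepsilon/2$ with probability at least $2/3$. A minimizer of the estimated objective is then $\varepsilon$-optimal.

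(b) We may assume $K>0$. Take $Q=Q_{\pi^*}$ and draw $x\sim\pi^*$. Under $P_x$, the function $\iota_x$ has mean $K$. The Efron–Stein inequality, (3.1) and (3.2) give $\mathbb E\,\mathrm{Var}_{P_x}(\iota_x)\le\kappa K$.

Put $t=\sqrt{6\kappa K}$ and $S_x=\{\xi:\iota_x(\xi)\ge K-t\}$. By Chebyshev's inequality, $\mathbb E\,P_x(S_x)\ge5/6$. On the other hand, every fixed scenario $\xi$ satisfies

$$\Pr(\xi\in S_x)\le e^{t-K}\sum_x\pi^*(x)\frac{P_x(\xi)}{Q(\xi)}=e^{t-K}. \tag{3.4}$$

Run an algorithm that makes at most $N$ evaluations on $g=1-\mathbf 1_{S_x}$, and let $\hat x$ be its output. Run it also on $g\equiv1$, with the same random bits. The second run is independent of $x$, so by (3.4) the two runs differ with probability at most $Ne^{t-K}$. Applying (3.4) once more, to a scenario drawn under the output of the second run, gives $\mathbb E\,P_{\hat x}(S_x)\le(N+1)e^{t-K}$.

The optimality gap is at least $P_x(S_x)-P_{\hat x}(S_x)$. Its expectation is at most $\frac23\cdot\frac12+\frac13=\frac23$. Hence $(N+1)e^{t-K}\ge1/6$. ■

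### 3.3 A computable sampling distribution

For investment problems, a product distribution is nearly optimal. Let $\bar X=\{y\in[0,1]^n:Ay\le b\}$. Write $W_i^t=(1-t)W_i^0+tW_i^1$ and $P_y=\bigotimes_iW_i^{y_i}$. Define

$$\Delta(y,z)=\sum_i\Big[(1-y_i)D(W_i^0\|W_i^{z_i})+y_iD(W_i^1\|W_i^{z_i})\Big],\qquad\bar K=\min_{z\in[0,1]^n}\max_{y\in\bar X}\Delta(y,z). \tag{3.5}$$

The function $\Delta$ is affine in $y$ and convex in $z$. Moreover, $D(P_y\|P_z)\le\Delta(y,z)$, with equality for binary $y$.

**Proposition 3.** $K\le\bar K\le K+\sqrt{6\omega m\bar K}+4m.$

**Proof.** The first inequality follows from (2.4). For fixed $y$, the minimum of $\Delta(y,z)$ is attained at $z=y$. By the minimax theorem, $\bar K=\Delta(y,y)$ for some $y\in\bar X$. Each term of $\Delta(y,y)$ is the mutual information of a binary input, so it lies in $[0,\ln2]$.

For each row $l$, select an index maximizing $A_{li}y_i$. Set the selected coordinates to zero, obtaining $y'$. Then $K'=\Delta(y',y')$ lies in $[\bar K-m\ln2,\bar K]$. Let $x$ have independent binary coordinates with means $y'_i$.

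Feige's inequality [13] states that independent nonnegative variables $Z_i$ with means at most $\mu>0$ satisfy $\Pr(\sum Z_i<\sum\mathbb EZ_i+\mu)\ge1/13$. Apply it with $\mu=\max_iA_{li}y_i$. Since $(Ay')_l+\mu\le b_l$, row $l$ holds with probability at least $1/13$. If $\mu=0$, it holds surely. These events are decreasing, so Harris's inequality gives $\Pr(x\in X)\ge e^{-\ell}$, where $\ell=m\ln13$.

Let $\pi$ be the distribution of $x$ conditioned on $x\in X$. Then $Q_\pi\le e^\ell P_{y'}$, and (2.4) gives

$$K\ge\mathbb E_\pi\Delta(x,y')-D(Q_\pi\|P_{y'})\ge\mathbb E_\pi\Delta(x,y')-\ell.$$

Before conditioning, $\Delta(x,y')$ is a sum of independent terms in $[0,\omega]$ with total mean $K'$. For $t>0$, Jensen's inequality and the bound $e^{-s}\le1-s+s^2/2$ for $s\ge0$ give

$$\exp\big(-t\,\mathbb E_\pi\Delta(x,y')\big)\le e^\ell\,\mathbb E\,e^{-t\Delta(x,y')}\le\exp(\ell-tK'+t^2\omega K'/2).$$

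Optimizing over $t$ gives $\mathbb E_\pi\Delta(x,y')\ge K'-\sqrt{2\omega K'\ell}$. The claim follows from $2\ln13<6$ and $\ln26<4$. ■

The function $z\mapsto\max_y\Delta(y,z)$ is convex and $2B$-Lipschitz in each coordinate, and linear programming evaluates it to any accuracy. The ellipsoid method [16] therefore finds, in polynomial time, a rational $z$ and an integer $k\ge1$ with

$$\max_{y\in\bar X}\Delta(y,z)\le k\le\bar K+2\le(1+\delta)K+O(1). \tag{3.6}$$

## 4 REFORMULATION SCHEME

This Chapter constructs linear functions of $x$ whose values nearly determine $F(x)$. Their number does not depend on $n$. Describing a function through a small set of gradients is an idea of Chatterjee and Dembo (2016) [7] and Eldan (2018) [11]. Gradients of a smoothed function are used by De et al. (2019) [9].

We consider an investment problem and fix $z,k$ as in (3.6). Norms are Euclidean, and $\circ$ is the coordinatewise product.

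### 4.1 Representation of the gradient

Put $q_i=W_i^{z_i}$, $\varphi_i=(W_i^1-W_i^0)/q_i$ and $\sigma_i^2=\mathbb E_{q_i}\varphi_i^2$. Note that $\mathbb E_{q_i}\varphi_i=0$ and $\sigma_i^2\le2B$. Choose rational $h_i\ge0$ with $\sigma_i^2\le h_i^2\le2\sigma_i^2$.

For $t\in[0,1]$, the function $(t-z_i)\varphi_i=W_i^t/q_i-1$ takes values in $I=[1/B-1,\,B-1]$. With $f(u)=(1+u)\ln(1+u)-u$, we have

$$D(W_i^t\|q_i)=\mathbb E_{q_i}f\big((t-z_i)\varphi_i\big). \tag{4.1}$$

Since $f(u)\ge u^2/(2B)$ on $I$, it follows that $D(W_i^0\|q_i)+D(W_i^1\|q_i)\ge\sigma_i^2/(4B)$. Consequently, every $x\in X$ satisfies

$$\|h\circ x\|^2\le8B\big(\Delta(0,z)+\Delta(x,z)\big)\le H,\qquad\text{where }H=16Bk. \tag{4.2}$$

Choose rational $\gamma\in(0,1/4]$ and $\lambda\in(0,1]$, depending only on $B$ and $\delta$, so that $T=1/(1-\gamma)$ satisfies

$$1+Tu>0,\qquad(1+\lambda)T^2(1+Tu)^{\lambda-1}\le\frac{1+\delta}{1+u}\qquad\forall u\in I. \tag{4.3}$$

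By continuity, all sufficiently small $\gamma,\lambda$ will do.

Generate a pair $(\eta,\xi)$ as follows. Draw $\eta\sim P_z$ and mark each coordinate independently with probability $\gamma$. Obtain $\xi$ from $\eta$ by redrawing each marked coordinate from $q_i$. Define

$$Z_i=\mathbf 1\{i\text{ is marked}\}\,\varphi_i(\xi_i),\qquad v_i(\eta)=\frac{\mathbb E[g(\xi)Z_i\mid\eta]}{h_i},\qquad L_y(\eta)=\prod_i\big(1+T(y_i-z_i)\varphi_i(\eta_i)\big),$$

with the convention $0/0=0$. Then $L_y>0$ and $\mathbb EL_y=1$. Extend $F$ to $[0,1]^n$ by $F(y)=\mathbb E_{P_y}g$.

**Proposition 4.** *For every $\eta$ we have $\|v(\eta)\|\le1/2$. For every $y\in\bar X$,*

$$F(y)=\mathbb E[L_y(\eta)g(\xi)],\qquad\nabla F(y)=\gamma^{-1}h\circ\mathbb E[L_y(\eta)v(\eta)],\qquad\mathbb EL_y^{1+\lambda}\le e^{\lambda(1+\delta)k}. \tag{4.4}$$

**Proof.** Given $\eta$, the $Z_i$ are independent, with mean zero and variance $\gamma\sigma_i^2$. Bessel's inequality gives $\|v(\eta)\|^2\le\gamma\,\mathbb E[g^2\mid\eta]\le1/4$.

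Let $L_{y,i}$ be the $i$-th factor of $L_y$. For $o\in\Omega_i$, separating the marked and unmarked cases gives

$$\mathbb E[L_{y,i}\mathbf 1\{\xi_i=o\}]=W_i^{y_i}(o),\qquad\mathbb E[L_{y,i}Z_i\mathbf 1\{\xi_i=o\}]=\gamma\big(W_i^1(o)-W_i^0(o)\big).$$

Multiplying over the independent coordinates and summing against $g$ proves the two identities.

Finally, integrating (4.3) twice from $0$ gives

$$(1+Tu)^{1+\lambda}\le1+(1+\lambda)Tu+\lambda(1+\delta)f(u)\qquad\forall u\in I.$$

By (4.1), $\mathbb EL_{y,i}^{1+\lambda}\le\exp\big(\lambda(1+\delta)D(W_i^{y_i}\|q_i)\big)$. Multiply over $i$ and use (3.6). ■

The vectors $v(\eta)$ do not depend on the decision. Only their weights do. Given a rational accuracy $0<a<1$, put $\Lambda=\lceil e^{(1+\delta)k}(H/a)^{1/\lambda}\rceil$. By (4.4),

$$\mathbb E\big[L_y\mathbf 1\{L_y>\Lambda\}\big]\le a/H\qquad\forall y\in\bar X. \tag{4.5}$$

### 4.2 Linear constraints that determine the objective

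We first recall a covering bound, proved by the classical perceptron argument. See Zhang (2002) [26] for its use in learning theory.

**Proposition 5.** *Let $V_1,\dots,V_N$ have norm at most one. Let $\mathcal N$ be the set of sums of $\lfloor R^2/a^2\rfloor$ terms from $\{0,\pm aV_1,\dots,\pm aV_N\}$. For every $w$ with $\|w\|\le R$, some $\nu\in\mathcal N$ satisfies $|\langle V_j,w-\nu\rangle|\le a$ for all $j$.*

**Proof.** Start from $\nu=0$. While some $j$ violates the bound, add $aV_j$ to $\nu$ with the sign of $\langle V_j,w-\nu\rangle$. Each step decreases $\|w-\nu\|^2$ by more than $a^2$. ■

To estimate $v$, draw $\eta$ and then $M=\lceil2Hn/a^2\rceil$ conditionally independent copies of $(\xi,Z)$. Let $V$ be the average of the vectors $(g(\xi)Z_i/h_i)_i$, and replace it by zero if its norm exceeds one. Since $\|v\|\le1/2$, the replacement does not increase the error. Thus

$$\|V\|\le1,\qquad\mathbb E\big[\|V-v(\eta)\|^2\mid\eta\big]\le n/M. \tag{4.6}$$

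Put $\tau=a/(H\Lambda)$, $N_0=H/(a^2\tau)$ and $N=\lceil C_0N_0\ln N_0\rceil$, where $C_0$ is a large absolute constant. Let $V_1,\dots,V_N$ be independent copies of $V$.

**Proposition 6.** *With probability at least $0.95$, all $x,x'\in X$ satisfy*

$$\max_j|\langle V_j,h\circ(x-x')\rangle|\le4a\quad\Longrightarrow\quad|F(x)-F(x')|\le8a/\gamma. \tag{4.7}$$

**Proof.** By (4.2), each vector $w=h\circ(x-x')$ has $\|w\|^2\le2H$. Call $w$ *bad* if $\max_j|\langle V_j,w\rangle|\le4a$ but $\Pr(|\langle V,w\rangle|>6a)>\tau$. We bound the probability that a bad vector exists by the usual double-sample argument.

Draw further independent copies $V_1',\dots,V_N'$. Suppose that a bad $w$ exists. Since $\tau N\ge8$, Chebyshev's inequality shows that, with conditional probability at least $1/2$, at least $\tau N/2$ indices satisfy $|\langle V_j',w\rangle|>6a$. Apply Proposition 5 to all $2N$ vectors. It gives $\nu\in\mathcal N$ with $|\langle V_j,\nu\rangle|\le5a$ for all $j$, and $|\langle V_j',\nu\rangle|>5a$ for at least $\tau N/2$ indices.

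Now exchange each pair $V_j,V_j'$ independently with probability $1/2$. This changes neither the joint distribution nor $\mathcal N$. For a fixed $\nu$, the pattern just described has probability at most $2^{-\tau N/2}$ over the exchanges. A bad vector therefore exists with probability at most

$$2(4N+1)^{2H/a^2}2^{-\tau N/2}\le0.05.$$

Suppose that no vector is bad and that $w$ satisfies the premise of (4.7). For every $y\in\bar X$, (4.6) and (4.5) give

$$\big|\mathbb E[L_y\langle v,w\rangle]\big|\le a+\mathbb E\big[L_y|\langle V,w\rangle|\big]\le7a+\sqrt{2H}\,(\Lambda\tau+a/H)\le8a,$$

where we used $H\ge16$. By (4.4), $|\langle\nabla F(y),x-x'\rangle|\le8a/\gamma$. Integrate along the segment from $x'$ to $x$, which lies in $\bar X$. ■

## 5 SOLUTION ALGORITHM

Proposition 5 lets us guess the values $\langle V_j,h\circ x^*\rangle$ at an optimal decision $x^*$. A linear program then gives a fractional point with nearly the same values. The remaining difficulty is rounding, because one variable with large $h_i$ can change these values substantially. Such a variable is safe to round only if its value is very small. We reach that situation by fixing variables at random.

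Throughout this Chapter,

$$r=m+2,\qquad\beta=8r\lceil\ln(10N)\rceil/a^2,\qquad s_i=\lfloor\beta h_i^2\rfloor. \tag{5.1}$$

Call $y\in[0,1]^n$ *flat* if every fractional coordinate satisfies $y_i\le2^{-s_i}$.

### 5.1 Fixing influential variables

The following procedure (FIX) takes a rational polytope $\Pi\subseteq[0,1]^n$. Linear programs are solved, and ties are broken, deterministically. Initially no coordinate is fixed.

1. Let $\Pi'$ consist of the points of $\Pi$ that agree with the fixed coordinates. If it is empty, stop with failure.
2. Let $U$ be the set of unfixed indices with $s_i\ge1$. If some $y\in\Pi'$ has $y_i\le2^{-s_i}$ for all $i\in U$, return $y$.
3. Otherwise, find $\alpha\ge0$ such that $\sum_{i\in U}\alpha_i(y_i-2^{-s_i})>0$ for all $y\in\Pi'$.
4. Scan $U$ in nonincreasing order of $\alpha_i$. Fix each scanned $y_i$ to $1$ with probability $2^{-s_i}$, and to $0$ otherwise. End the scan as soon as the sum of $y_i-2^{-s_i}$ over this scan is positive, or when $U$ is exhausted.
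5. Go to step 1.

In step 3, the linear program $\min_{y\in\Pi'}\max_{i\in U}(y_i-2^{-s_i})$ has positive value, and $\alpha$ comes from an optimal dual solution. Every scan fixes a coordinate, so there are at most $n$ scans.

**Proposition 7.** *If $\Pi$ contains a binary point $x^*$ with $\|h\circ x^*\|^2\le H$, then FIX returns a flat point of $\Pi$ with probability at least $8^{-\beta H}$.*

**Proof.** Consider the unique execution in which every fixed value agrees with $x^*$. The set $\Pi'$ always contains $x^*$, so this execution returns a flat point.

At each scan, $\sum_{i\in U}\alpha_i(x_i^*-2^{-s_i})>0$. By summation by parts, this sum is a nonnegative combination of the prefix sums of $x_i^*-2^{-s_i}$ in the scanning order. Some prefix sum is therefore positive, so every scan ends with a positive sum.

Let $U_1$ and $U_0$ be the sets of indices fixed to one and to zero in the whole execution. Adding over the scans gives

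$$\sum_{i\in U_0\cup U_1}2^{-s_i}\le|U_1|\le\sum_{i\in U_1}s_i\le\beta H.$$

Since $1-t\ge4^{-t}$ on $[0,1/2]$, the execution has probability

$$\prod_{i\in U_1}2^{-s_i}\prod_{i\in U_0}(1-2^{-s_i})\ge2^{-\beta H}4^{-\beta H}.$$

■

### 5.2 Rounding without violating the budgets

We use the linear-algebraic rounding step of Kumar et al. (2009) [19]. While the current point has at least $r$ fractional coordinates, select $r$ of them. Choose a nonzero direction $d$ supported on them with $Ad=0$ and $c^Td=0$. The line in this direction meets the cube in a segment. Move to one of its endpoints, with probabilities that preserve the mean.

After at most $n$ steps we reach a point $Y$ with fewer than $r$ fractional coordinates. The procedure (ROUND) returns $x=\lfloor Y\rfloor$.

**Proposition 8.** *Started at a flat point $y$, ROUND returns a binary $x$ with $Ax\le Ay$ and $c^Tx\le c^Ty$. With probability at least $1/2$, it also satisfies $\max_j|\langle V_j,h\circ(x-y)\rangle|\le2a$.*

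**Proof.** The first claim holds because $A$ and $c$ are nonnegative. Below, sums and products range over the fractional coordinates of $y$. The other coordinates never move.

We need a weak form of the inequality of Kearns and Saul [18]. For $s\ge0$, $0\le p\le2^{-s}$ and real $t$,

$$\ln(1-p+pe^t)-pt\le\frac{2t^2}{s+1}. \tag{5.2}$$

If $|t|\ge(s+1)/2$, this holds because the left side is at most $|t|$. Otherwise, the left side is at most $pt^2e^{|t|}/2\le t^2(\sqrt e/2)^{s+1}$, and $u(\sqrt e/2)^u\le2$ for all $u>0$.

For real numbers $t_i$, define

$$\Phi(y)=\prod_i(1-y_i+y_ie^{rt_i})^{1/r}.$$

As a function of any $r$ coordinates, $\Phi$ is a constant times the geometric mean of $r$ positive affine functions, so it is concave. No step increases its expectation. Also $\Phi(Y)\ge\exp(\sum_it_iY_i)$, by convexity of the exponential. Hence (5.2) gives

$$\mathbb E\exp\Big(\sum_it_i(Y_i-y_i)\Big)\le\exp\Big(2r\sum_i\frac{t_i^2}{s_i+1}\Big).$$

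Fix $j$ and take $t_i=\theta V_{ji}h_i$. Since $s_i+1>\beta h_i^2$, the right side is at most $\exp(2r\theta^2/\beta)$. Markov's inequality with $\theta=\pm a\beta/(4r)$ gives

$$\Pr\big(|\langle V_j,h\circ(Y-y)\rangle|>a\big)\le2e^{-a^2\beta/(8r)}\le\frac2{10N}. \tag{5.3}$$

It remains to bound the effect of rounding down. Let $S=\sum_iV_{ji}^2h_i^2Y_i$. By Cauchy–Schwarz, $\langle V_j,h\circ(Y-x)\rangle^2\le rS$. Since $Y_i\in[0,1]$ has mean $y_i\le2^{-s_i}$,

$$\mathbb E\,2^{\beta h_i^2Y_i}\le1+y_i2^{s_i+1}\le3.$$

As $\sum_iV_{ji}^2\le1$, convexity gives $\mathbb E\,2^{\beta S}\le3$. Therefore

$$\Pr\big(|\langle V_j,h\circ(Y-x)\rangle|>a\big)\le3\cdot2^{-a^2\beta/r}\le\frac3{10N}. \tag{5.4}$$

Sum (5.3) and (5.4) over $j$. ■

### 5.3 The algorithm and its analysis

Put $a=\gamma\varepsilon/32$ and $\rho=\frac12(2N+1)^{-H/a^2}8^{-\beta H}$. The algorithm is as follows.

1. Compute $z$ and $k$ as in (3.6), and generate $V_1,\dots,V_N$.
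2. Draw $N'=\lceil C_0n\Lambda/\varepsilon^2\rceil$ further independent pairs $(\eta,\xi)$. Let $\hat F(x)$ be the average of $g(\xi)\min\{L_x(\eta),\Lambda\}$ over these pairs.
3. Start a list of candidates with $x=0$.
4. For each $C\in\{j\varepsilon/4:j=0,\dots,\lceil4/\varepsilon\rceil\}$, repeat $\lceil3/\rho\rceil$ times:
   - Let $\nu$ be the sum of $\lfloor H/a^2\rfloor$ independent uniform choices from the list $0,\pm aV_1,\dots,\pm aV_N$.
   - Apply FIX to $\Pi=\{y\in\bar X:\ c^Ty\le C,\ |\langle V_j,h\circ y-\nu\rangle|\le a\ \forall j\}$.
   - If it returns a point, apply ROUND and add the result to the candidates.
5. Return the candidate that minimizes $c^Tx+\hat F(x)$.

**Proof of Theorem 1.** Every candidate is feasible, by Proposition 8. Let $x^*$ be optimal. Comparison with $x=0$ gives $c^Tx^*\le1$, so one value of $C$ lies in $[c^Tx^*,\,c^Tx^*+\varepsilon/4]$.

Condition on $V_1,\dots,V_N$ and consider one repetition with this $C$. By (4.2) and Proposition 5, $x^*\in\Pi$ with probability at least $(2N+1)^{-H/a^2}$. In that case every $y\in\Pi$ satisfies $|\langle V_j,h\circ(y-x^*)\rangle|\le2a$ for all $j$. By Propositions 7 and 8, with probability at least $\rho$ the repetition produces $x\in X$ with

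$$c^Tx\le c^Tx^*+\varepsilon/4,\qquad\max_j|\langle V_j,h\circ(x-x^*)\rangle|\le4a.$$

Such a candidate is found with probability at least $1-e^{-3}>0.95$. If (4.7) holds, it satisfies $F(x)\le F(x^*)+\varepsilon/4$.

By (4.4) and (4.5), the bias of $\hat F(x)$ is at most $a/H\le\varepsilon/8$. Apply Bernstein's inequality as in Section 3.2, with a union bound over at most $2^n$ decisions. For $C_0$ large, it gives $|\hat F-F|\le\varepsilon/4$ on all of $X$ with probability at least $0.95$. The output is thus $\varepsilon$-optimal with probability at least $0.85$.

All evaluations occur in steps 1 and 2, at scenarios that do not depend on $g$. Their number is

$$NM+N'\le n\Lambda\,(k/\varepsilon)^{O(1)}\le n\,e^{(1+2\delta)k}\,\varepsilon^{-O(1)}.$$

By (3.6), this is the stated bound after decreasing $\delta$.

Finally, $H=O(K+1)$ and $\ln N=O(K+\ln(1/\varepsilon))$. Hence

$$\ln(1/\rho)=O(H\ln N/a^2)=O\big((K+1)(K+\ln(1/\varepsilon))/\varepsilon^2\big).$$

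Each repetition, and each computation of $\hat F$, takes time polynomial in $N$, $1/\varepsilon$ and the input size. ■

## 6 LOWER BOUND ON THE RUNNING TIME

### 6.1 A hard relief network

The reduction uses the birthday principle of Aaronson et al. (2014) [1]: about $\sqrt n$ random vertices of a sparse graph contain an edge with constant probability.

We start from the standard linear-size, gap-preserving reductions from 3-SAT to bounded-degree Max-Cut [21, 2]. They provide constants $\alpha\in(0,1)$ and $d_0$ with the following property. In simple graphs with edge set $E$ and degrees between $1$ and $d_0$, finding a cut within $\alpha|E|$ of the maximum is NP-hard. Under randomized Gap-ETH, it takes time $2^{\Omega(|E|)}$.

**Proof of Theorem 3.** Given such a graph on $n$ vertices, put

$$p=1/\big\lceil\sqrt{64|E|/\alpha}\,\big\rceil,\qquad\theta=p^2|E|\in[\alpha/256,\ \alpha/64].$$

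Build a network with one depot, a hub for each vertex and a town with unit demand for each edge. Town $ij$ is reached by reliable one-way links from hubs $i$ and $j$. The link from the depot to hub $i$ fails with probability $2p$, or with probability $p$ if it is reinforced. Reinforcement costs $c_i=\frac32p^2\deg(i)$. Capacities and supply are unlimited, and there is no budget constraint.

Let $\xi_i\in\{0,1\}$ indicate that link $i$ survives. The largest unmet demand is

$$g(\xi)=\min\{t\ge0:\ t+\xi_i+\xi_j\ge1\ \ \forall ij\in E\}. \tag{6.1}$$

The odds ratio is $2(1-p)/(1-2p)\le3$. Taking $Q=P_0$ and using the chi-squared bound,

$$K\le\frac{np^2}{2p(1-2p)}\le np\le\sqrt{|E|}. \tag{6.2}$$

The expected number of isolated towns is $\mu(x)=p^2\sum_{ij\in E}(2-x_i)(2-x_j)$. The expression $(2-x_i)(2-x_j)+\frac32(x_i+x_j)$ equals $4$ if $x_i=x_j$, and $7/2$ otherwise. Hence

$$c^Tx+\mu(x)=p^2\big(4|E|-\tfrac12\mathrm{cut}(x)\big). \tag{6.3}$$

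The value $F(x)$ is the probability that some town is isolated. Apply Bonferroni's inequality, treating disjoint and adjacent pairs of edges separately. For large $|E|$, this gives

$$0\le\mu(x)-F(x)\le\tfrac12|E|^2(2p)^4+d_0|E|(2p)^3=8\theta^2+8d_0p\theta\le\alpha\theta/4.$$

Set $\varepsilon_0=\alpha^2/1024\le\alpha\theta/4$. By (6.3), an $\varepsilon_0$-optimal decision defines a cut within $\alpha\theta/p^2=\alpha|E|$ of the maximum. By (6.2), an algorithm with running time $2^{o(K^2)}\mathrm{poly}(n)$ would find this cut in time $2^{o(|E|)}$. ■

### 6.2 Correlated failures

Flach and Poggi de Aragão [14] also propose the study of correlated failures. Theorem 1 does not extend to them in general.

**Proposition 9.** *If failures may be correlated, finding an $(\alpha/32)$-optimal decision for the second stage (6.1) is NP-hard, even when $K\le1/2$.*

**Proof.** Use the same network with $p=1/4$, and divide the costs by $|E|$. The disaster selects one edge $ij$ uniformly at random. Only links $i$ and $j$ can fail, and they do so independently, with the probabilities given above.

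By convexity of relative entropy, $D(P_x\|P_0)\le2p=1/2$. Moreover, $F(x)=\mu(x)/|E|$ exactly. By (6.3), the objective is $\frac14-\mathrm{cut}(x)/(32|E|)$. ■

## 7 CONCLUSIONS

For investment problems with independent components, bounded odds ratios and a fixed number of budgets, both resources are governed by the capacity. At a small fixed accuracy, and up to polynomial factors, the worst-case number of evaluations is $e^{(1+o(1))K}$. The worst-case running time is $2^{\Theta(K^2)}$, with the lower bound conditional on randomized Gap-ETH. In particular, polynomially many scenarios suffice when $K=O(\log n)$, and polynomial time suffices when $K=O(\sqrt{\log n})$.

These results support the strategy of [14], in which the second-stage problems are solved in advance and then reweighted. With the sampling distribution given by (3.5), it attains the best exponent available to any method based on evaluations.

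### 7.1 Future work and extensions

a) The algorithm has large constants and has not been implemented. Its time bound improves on $2^n$ only when $K$ is small compared with $\varepsilon\sqrt n$.

b) The error is additive, relative to the range of the second-stage cost. Relative guarantees, and the optimal dependence on $\varepsilon$, remain open.

c) Theorem 1 does not cover covering constraints, or reinforcement that makes failure impossible.

d) Theorem 2(b) concerns arbitrary second-stage functions. Particular network structures may need fewer evaluations.

## REFERENCES

[1] Aaronson, S., Impagliazzo, R., Moshkovitz, D. (2014) AM with multiple Merlins. IEEE Conference on Computational Complexity.

[2] Alimonti, P., Kann, V. (2000) Some APX-completeness results for cubic graphs. Theoretical Computer Science 237.

[3] Arora, S., Karger, D., Karpinski, M. (1999) Polynomial time approximation schemes for dense instances of NP-hard problems. Journal of Computer and System Sciences 58.

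[4] Barrera, J., Homem-de-Mello, T., Moreno, E., Pagnoncelli, B., Canessa, G. (2016) Chance-constrained problems and rare events: an importance sampling approach. Mathematical Programming 157.

[5] Bazotte, M., Carvalho, M., Vidal, T. (2024) Solving two-stage programs with endogenous uncertainty via random variable transformation. Preprint.

[6] Boucheron, S., Lugosi, G., Massart, P. (2013) Concentration Inequalities. Oxford University Press.

[7] Chatterjee, S., Dembo, A. (2016) Nonlinear large deviations. Advances in Mathematics 299.

[8] Chatterjee, S., Diaconis, P. (2018) The sample size required in importance sampling. Annals of Applied Probability 28.

[9] De, A., Mossel, E., Neeman, J. (2019) Is your function low-dimensional? Conference on Learning Theory.

[10] Dinur, I. (2016) Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

[11] Eldan, R. (2018) Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. Geometric and Functional Analysis 28.

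[12] Eldowa, K., Cesa-Bianchi, N., Metelli, A.M., Restelli, M. (2024) Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.

[13] Feige, U. (2006) On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM Journal on Computing 35.

[14] Flach, B.C., Poggi de Aragão, M.V.S. (2010) On a class of stochastic programs with endogenous uncertainty: theory, algorithm and application. Monografias em Ciência da Computação 05/10, PUC-Rio.

[15] Gallager, R.G. (1968) Information Theory and Reliable Communication. Wiley.

[16] Grötschel, M., Lovász, L., Schrijver, A. (1988) Geometric Algorithms and Combinatorial Optimization. Springer.

[17] Han, T.S., Verdú, S. (1993) Approximation theory of output statistics. IEEE Transactions on Information Theory 39.

[18] Kearns, M., Saul, L. (1998) Large deviation methods for approximate probabilistic inference. Conference on Uncertainty in Artificial Intelligence.

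[19] Kumar, V.S.A., Marathe, M., Parthasarathy, S., Srinivasan, A. (2009) A unified approach to scheduling on unrelated parallel machines. Journal of the ACM 56.

[20] Manurangsi, P., Raghavendra, P. (2017) A birthday repetition theorem and complexity of approximating dense CSPs. ICALP. arXiv:1607.02986.

[21] Papadimitriou, C., Yannakakis, M. (1991) Optimization, approximation, and complexity classes. Journal of Computer and System Sciences 43.

[22] Peeta, S., Salman, F.S., Gunnec, D., Viswanath, K. (2010) Pre-disaster investment decisions for strengthening a highway network. Computers & Operations Research 37.

[23] Polyanskiy, Y., Verdú, S. (2014) Empirical distribution of good channel codes with nonvanishing error probability. IEEE Transactions on Information Theory 60.

[24] Schichl, H., Sellmann, M. (2015) Predisaster preparation of transportation networks. AAAI Conference on Artificial Intelligence.

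[25] Yaroslavtsev, G. (2014) Going for speed: sublinear algorithms for dense r-CSPs. Preprint.

[26] Zhang, T. (2002) Covering number bounds of certain regularized linear function classes. Journal of Machine Learning Research 2.
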